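# Which threshold Ornstein–Uhlenbeck process does a threshold autoregression approximate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we compare a multi-regime threshold Ornstein–Uhlenbeck process with its Euler scheme, the threshold autoregression that underlies least squares inference and simulation. The two models are usually given the same thresholds. Suppose that the volatility jumps from $\sigma_j$ to $\sigma_{j+1}$ at $\theta_j$. We show that the Gaussian scheme with mesh $h$ then behaves like the diffusion with threshold $\theta_j-\rho(\sigma_{j+1}-\sigma_j)\sqrt h$, where $\rho=-\zeta(1/2)/\sqrt{2\pi}$. Hence its weak order is exactly one half, and moving its thresholds by the opposite amount raises the order to one at no extra cost. The order-one bound covers terminal values, regime-dependent time averages, invariant laws, and transition densities away from the thresholds. Except for the density bound, the results hold for general piecewise smooth coefficients and for non-Gaussian noise.

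## 1 Introduction

Fix a filtered probability space carrying a standard Brownian motion $W$. A multi-regime threshold Ornstein–Uhlenbeck (OU) process solves

$$\mathrm dX_t=\sum_{j=1}^m\big\{(\beta_j-\alpha_jX_t)\,\mathrm dt+\sigma_j\,\mathrm dW_t\big\}I_{\{\theta_{j-1}\le X_t<\theta_j\}},\qquad X_0=x,\tag{1.1}$$

where $-\infty=\theta_0<\theta_1<\dots<\theta_m=\infty$ and $\sigma_j>0$. Its counterpart with mesh $h$ is the threshold autoregression

$$Y_{k+1}=Y_k+\sum_{j=1}^m\big\{(\beta_j-\alpha_jY_k)h+\sigma_j\sqrt h\,\xi_{k+1}\big\}I_{\{\vartheta_{j-1}\le Y_k<\vartheta_j\}},\qquad Y_0=x,\tag{1.2}$$

with independent standard normal $\xi_k$. The Euler scheme is the choice $\vartheta_j=\theta_j$. We ask whether this is the right way to match the thresholds of the two models. It is not when the volatility jumps. The right choice is

$$\vartheta_j=\theta_j+\rho\,(\sigma_{j+1}-\sigma_j)\sqrt h,\qquad \rho=-\frac{\zeta(1/2)}{\sqrt{2\pi}}\approx0.5826.\tag{1.3}$$

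With (1.3) the weak error is $O(h)$, and without it the error is of exact order $\sqrt h$.

The passage between (1.1) and (1.2) is routine in statistics. Chan (1993) studies least squares for threshold autoregressions, and Mazzonetto and Pigato (2020) study the discretized likelihood of the threshold OU process. Han and Zhang (2024) propose least squares estimators (LSEs) for the drift and modified quadratic variation estimators (MQVEs) for the $\sigma_j$. Together these form the conditional maximum likelihood estimator of (1.2). They also generate their data from (1.2) with unequal $\sigma_j$, and use (1.2) to locate the thresholds of (1.1) in treasury rates. Their work prompted our question.

For discontinuous coefficients, Chan and Stramer (1998) and Yan (2002) prove weak convergence of the Euler scheme. Konakov and Menozzi (2017) obtain rates when the volatility is continuous. Martinez and Talay (2012) reduce a transmission problem to an equation with a volatility jump, and bound the weak error of its Euler scheme by $O(h^{1/2-\varepsilon})$. Bokil et al. (2020) and Étoré and Martinez (2018) extend that approach to other interface conditions and to several dimensions. The strong error decays no faster than $1/\log(1/h)$ (arXiv:2612.20184). Lejay and Martinez (2006) and Frikha (2018) use different schemes, built on skew Brownian motion. For the Euler recursion with a volatility jump, we know of no earlier identification of the leading error and no bound of order above one half.

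The constant $\rho$ is familiar from absorbing barriers (Chernoff 1965; Siegmund 1979). Broadie, Glasserman and Kou (1997) and Gobet and Menozzi (2010) shift such a barrier to reduce the error to $o(\sqrt h)$, and Howison and Steinberg (2007) explain the shift by a boundary layer. We borrow these ideas, along with the telescoping argument of Talay and Tubaro (1990). Unlike a barrier, a threshold is crossed about $h^{-1/2}$ times, with different dynamics on its two sides. The local model is therefore the oscillating random walk of Kemperman (1974), whose invariant measure Vysotsky (2024) expresses through ladder heights. Our main tool is an explicit solution of a Poisson equation for this walk.

The paper proceeds as follows. Section 2 gives the assumptions and preliminary estimates. Section 3 solves the Poisson equation. Section 4 treats the weak error on a finite horizon, and Section 5 treats long horizons. Section 6 contains examples and an application to the LSEs and MQVEs. Section 7 discusses further questions.

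## 2 Preliminaries

In this section, we set up a model containing (1.1), recall some classical facts, and prove two estimates.

Let $\Theta=(\theta_1,\dots,\theta_{m-1})$. For functions $g=(g_1,\dots,g_m)$ on $\mathbb R$, put $g^\Theta=\sum_jg_jI_{[\theta_{j-1},\theta_j)}$. We write $[\phi]_j=\phi(\theta_j+)-\phi(\theta_j-)$, $d(x)=\min_j|x-\theta_j|$ and $\langle x\rangle=(1+x^2)^{1/2}$. Primes denote space derivatives. We often use Peetre's inequality $\langle y+a\rangle\le\sqrt2\langle y\rangle\langle a\rangle$.

Consider

$$\mathrm dX_t=b^\Theta(X_t)\,\mathrm dt+\sigma^\Theta(X_t)\,\mathrm dW_t,\qquad Y_{k+1}=Y_k+hb^{\vartheta}(Y_k)+\sqrt h\,\sigma^{\vartheta}(Y_k)\xi_{k+1},\tag{2.1}$$

where $\vartheta$ is a second vector of thresholds and the $\xi_k$ are independent copies of $\xi$.

**Hypothesis 1.** Each $b_j$ and $\sigma_j$ is $C^2$ on $\mathbb R$ with bounded first and second derivatives. Moreover $\sigma_j>0$ and $0<\underline a\le\sigma_j^2\le\bar a<\infty$.

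**Hypothesis 2.** The variable $\xi$ is symmetric with variance one. It has a positive, absolutely continuous density $\varphi$ such that $\int e^{c|z|}|\varphi'(z)|\,\mathrm dz<\infty$ for some $c>0$.

**Hypothesis 3.** There are $c,C>0$ such that $xb^\Theta(x)\le C-cx^2$ for all $x$.

Hypotheses 1 and 2 are always in force. They make the equation for $X$ well posed (Le Gall 1984) and give $\xi$ an exponential moment. Hypothesis 3 is needed only for long horizons. For (1.1) it means $\alpha_1,\alpha_m>0$.

Let $L$ and $\mathsf P_t$ be the generator and semigroup of $X$, and let $\mathsf Q$ be the kernel of $Y$. Let $B$ be a primitive of $2b^\Theta/(\sigma^\Theta)^2$, and put $\mathfrak m=e^B/(\sigma^\Theta)^2$. We compare

$$u^\Theta(t,x)=\mathbb E_x\Big[f(X_t)+\int_0^tg^\Theta(X_s)\,\mathrm ds\Big],\qquad u_h^{\vartheta}(n,x)=\mathbb E_x\Big[f(Y_n)+h\sum_{k<n}g^{\vartheta}(Y_k)\Big].$$

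In each model the running cost $g$ switches together with the dynamics.

Fix $p\ge2$. We call $(f,g)$ *admissible* if $f\in C^1(\mathbb R)$ is $C^3$ on the closure of each regime, each $g_j$ is $C^2$, and all these functions and derivatives are bounded by $N\langle x\rangle^p$. Our error bounds are linear in $N$, so we take $N=1$.

We put $w(x)=\langle x\rangle^{p'}$ and always assume $h\le h_0$. The positive constants $C,c,p',h_0$ may change from line to line. They depend only on the coefficients, $\varphi$, $p$, the horizon $T$, and a compact set of ordered vectors containing $\Theta$. The usual moment bounds for $X$ and $Y$ on $[0,T]$ are used without comment.

The first proposition collects facts about the random walk with steps $\xi_k$. Let $H$ be its first positive value, and let $\mu$ and $\lambda$ be the laws of $\xi$ and $H$. Let $\varepsilon_0$ be the unit mass at zero, and let a check denote reflection about zero. For (1) see Feller (1971, Sections XII.3 and XVIII.3), for (2) Asmussen (2003, Sections VI.4 and VII.2), and for (3) Chernoff (1965) and Siegmund (1979).

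**Proposition 1.**

1. We have $\varepsilon_0-\mu=(\varepsilon_0-\lambda)*(\varepsilon_0-\check\lambda)$. The variable $H$ has a density and an exponential moment.
2. The signed measure $\eta=(\mathbb EH)\sum_{k\ge0}\lambda^{*k}-\mathrm{Leb}|_{[0,\infty)}$ satisfies $|\eta|([x,\infty))\le Ce^{-cx}$ for $x\ge0$. Its total mass is
$$\rho:=\frac{\mathbb E[H^2]}{2\,\mathbb EH}.$$
3. If $\xi$ is normal, then $\rho=-\zeta(1/2)/\sqrt{2\pi}$.

The second proposition follows from the Foster–Lyapunov criteria (Meyn and Tweedie 1993a, Chapters 14–16; 1993b, Theorem 6.1). They apply because the transition densities are locally bounded below, and Hypothesis 3 gives $L\langle x\rangle^p\le C-c\langle x\rangle^p$ and $\mathsf Q\langle x\rangle^p\le(1-ch)\langle x\rangle^p+Ch$.

**Proposition 2.** *Assume Hypothesis 3.*

1. The invariant density of $X$ is $\nu=\nu^\Theta=\mathfrak m/\int\mathfrak m$. If $|f|\le\langle\cdot\rangle^p$, then $|\mathsf P_tf(x)-\nu(f)|\le Ce^{-ct}\langle x\rangle^p$.
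2. The chain $Y$ has a unique invariant law $\nu_h^\vartheta$. For $\vartheta$ in a bounded set, $\nu_h^\vartheta(\langle\cdot\rangle^p)\le C$ and $\sup_k\mathbb E_x\langle Y_k\rangle^p\le C\langle x\rangle^p$.

Since $Lf+g^\Theta$ may jump, the higher derivatives of $u=u^\Theta$ blow up as $t\to0$. The next proposition confines the strongest singularity to a neighbourhood of the thresholds. Put

$$U=\partial_tu,\qquad\omega(t,x)=\frac1{\sqrt t}+\frac1{t+d(x)^2}.$$

**Proposition 3.** *Let $(f,g)$ be admissible and $0<t\le T$. Then $u(t,\cdot)$ and $U(t,\cdot)$ belong to $C^1(\mathbb R)$. On the closure of each regime, $u(t,\cdot)$ is $C^4$ and $U=Lu+g^\Theta$, with one-sided values at the endpoints. Moreover,*

$$|u|+|u'|+|u''|+|U|\le Cw,\qquad|u'''|+|U'|\le Cwt^{-1/2},\qquad|u''''|+|U''|+|\partial_tU|\le Cw\omega.$$

**Proof of Proposition 3.** We begin with an interior estimate. Let $v(t,x)=\mathsf P_t\phi(x)$ with $\phi$ of polynomial growth, and let $r\le\min(\sqrt t/2,1/\langle x\rangle)$. Then, for $i\ge0$,

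$$r^{2i}|\partial_t^iv(t,x)|+r^{2i+1}|\partial_t^iv'(t,x)|\le C_i\sup_{[t-r^2,t]\times[x-r,x+r]}|v|.\tag{2.2}$$

By truncation, it suffices to consider compactly supported $\phi$. The semigroup is self-adjoint on $L^2(\mathfrak m)$ (Itô and McKean 1965, Section 4.11). Hence $v$ is smooth in $t>0$ with values in the domain of the generator, and $2\mathfrak m\,\partial_tv=(e^Bv')'$.

Rescale the cylinder to unit size and divide the equation by $e^{B(x)}$. Since $r\langle x\rangle\le1$, both coefficients now lie between fixed positive constants. Test the equation with $\chi^2v$ and $\chi^2\partial_tv$ for cutoffs $\chi$. This bounds the $L^2$ norms of $v'$ and $\partial_tv$ on a smaller cylinder by that of $v$.

The coefficients do not depend on time, so the argument can be repeated for each $\partial_t^iv$. Together with the equation, it bounds $\partial_t^iv$, $\partial_t^i(e^Bv')$ and their first space derivatives in $L^2$. The one-dimensional Sobolev inequality in each variable gives (2.2), and the continuity of the functions in it.

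Now put $U_0=Lf+g^\Theta$. Itô's formula gives $u=f+\int_0^t\mathsf P_sU_0\,\mathrm ds$, so $U=\mathsf P_tU_0$. Since $U_0$ is $C^1$ on each regime,

$$|U_0(z)-U_0(x)|\le C\big(w(x)+w(z)\big)\big(|z-x|+I_{\{|z-x|\ge d(x)\}}\big).$$

Take $r=\min(\sqrt t/2,1/\langle x\rangle)$. For $(s,z)$ in the cylinder of (2.2), we have $\mathbb E_z|X_s-x|^k\le C_k\langle x\rangle^kt^{k/2}$. Markov's inequality then gives

$$|U(s,z)-U_0(x)|\le Cw(x)\,t\,\omega(t,x).$$

Applying (2.2) to $U-U_0(x)$ yields $|\partial_tU|\le Cw\omega$ and $|U'|\le Cwt^{-1/2}$. The equation $LU=\partial_tU$ bounds $U''$, and $u'=f'+\int_0^tU'\,\mathrm ds$ bounds $u'$.

Finally, integrate $LU=\partial_tU$ over $[\epsilon,t]$ and let $\epsilon\to0$. This gives $Lu=U-g^\Theta$, that is, $u''=2(U-g_j-b_ju')/\sigma_j^2$ on regime $j$. This identity and its first two derivatives give the remaining bounds. $\square$

Put $q(y)=\frac12\max(y,0)^2$, and define

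$$\Gamma_j(t)=[u''(t,\cdot)]_j,\qquad\bar u=u-\sum_j\Gamma_j(t)\,q(x-\theta_j).$$

Then $\bar u(t,\cdot)\in C^2(\mathbb R)$, and off the thresholds its third and fourth derivatives are those of $u$. By Proposition 3,

$$|\Gamma_j(t)|\le C,\qquad|\partial_t\Gamma_j(t)|\le C/t.\tag{2.3}$$

For $1\le J\le m$, the defect in the equation of regime $J$ is

$$D_J=b_Ju'+\tfrac12\sigma_J^2\Big(\bar u''+\sum_{j<J}\Gamma_j\Big)+g_J-U.$$

It vanishes on regime $J$. On bounded sets it is bounded, and Lipschitz in $x$ with constant $Ct^{-1/2}$. Therefore

$$|D_J(t,x)|\le C\min(1,\epsilon t^{-1/2})\quad\text{if $x$ is within distance $\epsilon\le1$ of regime $J$.}\tag{2.4}$$

The last proposition allows us to sum these singularities along the chain without losing a logarithm. Its first step is an anti-concentration bound of a kind known for controlled martingales (see Armstrong and Zeitouni 2016).

**Proposition 4.** *Let $nh\le T$, $s_k=(n-k)h$ and $Z_k=Y_k-\theta_j$. For any thresholds $\vartheta$,*

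$$\sum_{k<n}\mathbb E_x\bigg[\frac h{s_k+Z_k^2}+\sqrt{\frac h{s_k}}\,\Big\langle\frac{Z_k}{\sqrt h}\Big\rangle^{-4}\bigg]\le C\langle x\rangle.$$

**Proof of Proposition 4.** Put $K=8\bar a$, $\gamma=\underline a/(2K)$ and $V(s,z)=s^{-\gamma}/(1+r)$, where $r=z^2/(Ks)$. For $a\in[\underline a,\bar a]$,

$$\Big(\frac a2\partial_z^2-\partial_s\Big)V=\frac Vs\bigg\{\gamma-\frac1{1+r}\Big(r+\frac aK-\frac{4ar}{K(1+r)}\Big)\bigg\}\le\frac Vs\Big\{\gamma-\frac{r/2+a/K}{1+r}\Big\}\le-\frac{\gamma V}s.$$

Let $A_s=(s+z^2)^{1/2}$ and $h\le s\le1$. We have $|\partial_z^iV|\le CVA_s^{-i}$ for $i\le3$, and $|\partial_s^2V|\le CVs^{-2}$. The drift part of a step from $z$ is at most $Ch\langle z\rangle\le Chs^{-1/2}A_s\le A_s/2$. So along the whole step, $A_s$ decreases by a factor of at most $C\langle\xi\rangle$. Taylor's formula gives

$$\mathbb E[V(s,Z_{k+1})\mid Z_k=z]-V(s+h,z)\le\frac hsV(s,z)\big(-\gamma+C\sqrt s+C\sqrt{h/s}\big).$$

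The right side is negative for $K_1h\le s\le s_*$, where $K_1$ and $s_*$ are suitable constants. Iteration gives $\mathbb E_xV(s,Z_k)\le(s+kh)^{-\gamma}$ when $s\ge K_1h$ and $s+kh\le s_*$. It follows that

$$\mathbb E_x\frac s{s+Z_k^2}\le C\Big(\frac s{s+kh}\Big)^\gamma\qquad\text{whenever }s\ge h,\ s+kh\le T.\tag{2.5}$$

Indeed, if $s<K_1h$, we may first increase $s$ to $K_1h$. If $s\ge s_*/2$, then (2.5) is trivial. If $s<s_*/2$ and $s+kh>s_*$, we use the Markov property and only the last $\lfloor s_*/(2h)\rfloor$ steps. By (2.5), the first terms in the proposition sum to at most $Cn^{-\gamma}\sum_{i\le n}i^{\gamma-1}\le C$.

For the second terms, put $G(s,z)=A_h/A_s$ for $s\ge h$. This function takes values in $[0,1]$, decreases in $s$, and satisfies

$$|G'|\le\frac2{\sqrt s},\qquad G''\ge\frac{A_h''}{A_s}-\frac3{A_s^2}\ge\frac{\langle z/\sqrt h\rangle^{-4}}{\sqrt{hs}}-\frac3{s+z^2}.$$

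Remove the drift from a step by the first bound. Then apply Taylor's formula and Peetre's inequality to the noise. This gives

$$\mathbb E_x\big[G(s_k,Z_{k+1})-G(s_k,Z_k)\big]\ge\mathbb E_x\bigg[c\sqrt{\frac h{s_k}}\Big\langle\frac{Z_k}{\sqrt h}\Big\rangle^{-4}-\frac{Ch}{s_k+Z_k^2}-\frac{Ch\langle Y_k\rangle}{\sqrt{s_k}}\bigg].$$

Since $G$ decreases in $s$, the left sides sum to at most one. The two subtracted terms sum to at most $C\langle x\rangle$, and the claim follows. $\square$

## 3 The shift for the oscillating random walk

In this section, we study the chain near one threshold on the scale $\sqrt h$. On this scale the drift disappears, and the singular part of $u$ is a multiple of $q$. The following theorem shows that a bounded correction of $q$ solves the discrete equation exactly, provided that the walk switches at the right point.

**Theorem 1.** *Let $\sigma_-,\sigma_+>0$ and $\delta=\rho(\sigma_+-\sigma_-)$. Put $\varsigma(y)=\sigma_-$ for $y<\delta$ and $\varsigma(y)=\sigma_+$ for $y\ge\delta$. There are a Borel function $\psi$ and a number $\psi_\infty$ with the following properties.*

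1. *The function $F=q+\psi$ satisfies, for every $y\in\mathbb R$,*
$$\mathbb EF\big(y+\varsigma(y)\xi\big)-F(y)=\tfrac12\sigma_+^2I_{\{y\ge\delta\}}.$$
2. *We have $|\psi_\infty|\le C$ and $|\psi(y)-\psi_\infty I_{\{y\ge0\}}|\le Ce^{-c|y|}$, uniformly for $\sigma_\pm$ in compact subsets of $(0,\infty)$.*

**Proof of Theorem 1.** Let $\mu_\pm$ and $\lambda_\pm$ be the laws of $\sigma_\pm\xi$ and $\sigma_\pm H$. Let $\kappa_\pm$ be the probability measure on $[0,\infty)$ with density $\mathbb P(\sigma_\pm H>y)/(\sigma_\pm\mathbb EH)$. Write $\partial$ for the distributional derivative, so that $\sigma_\pm(\mathbb EH)\,\partial\kappa_\pm=\varepsilon_0-\lambda_\pm$.

Proposition 1(1) becomes $\mu_\pm-\varepsilon_0=\sigma_\pm^2(\mathbb EH)^2\partial^2(\kappa_\pm*\check\kappa_\pm)$. Testing against $y^2$ gives $(\mathbb EH)^2=1/2$. Thus

$$\mu_\pm-\varepsilon_0=\tfrac12\sigma_\pm^2\,\partial^2(\kappa_\pm*\check\kappa_\pm).\tag{3.1}$$

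Put $\eta_\pm=\sigma_\pm\eta(\cdot/\sigma_\pm)$, which has mass $\rho\sigma_\pm$, and

$$\iota_\pm=\varepsilon_0+\partial\eta_\pm=\sigma_\pm(\mathbb EH)\,\partial\sum_{k\ge0}\lambda_\pm^{*k}.$$

Then $\iota_\pm*\kappa_\pm=\varepsilon_0$. Define the right-continuous function

$$F_0=\iota_+*\check\iota_-*q=q+(\eta_+-\check\eta_-)*q'-\eta_+*\check\eta_-*I_{[0,\infty)}.\tag{3.2}$$

All factors other than $q$ are finite measures with exponential tails, or derivatives of such measures. Hence the convolutions are associative, and (3.1) gives

$$(\mu_+-\varepsilon_0)*F_0(y)=\tfrac12\sigma_+^2\,(\check\kappa_+*\check\iota_-)\big((-\infty,y]\big),$$

$$(\mu_--\varepsilon_0)*F_0(y)=\tfrac12\sigma_-^2\,(\kappa_-*\iota_+)\big((-\infty,y]\big).$$

Since $\partial\kappa_\pm$ are finite measures of mass zero, both convolutions on the right are finite signed measures of mass one. The identities hold for every $y$, because both sides are right-continuous.

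The first measure is carried by $(-\infty,0]$, so the first line equals $\sigma_+^2/2$ for $y\ge0$. The second is carried by $[0,\infty)$, so the second line vanishes for $y<0$. Thus $F(y)=F_0(y-\delta)$ satisfies (1).

The measure $\eta_+-\check\eta_-$ has mass $\delta$. By (3.2) and Proposition 1(2), $F_0(y)=O(e^{-c|y|})$ as $y\to-\infty$, and

$$F_0(y)=\tfrac12y^2+\delta y+\text{const}+O(e^{-cy})\qquad\text{as }y\to\infty.$$

The translation by $\delta$ cancels the linear term, which proves (2). Uniformity in $\sigma_\pm$ follows by scaling. $\square$

**Remark 1.** For Laplace noise, $H$ is exponential, $\rho=1/\sqrt2$, and

$$F_0(y)=\Big(\tfrac12y^2+\tfrac{\sigma_+-\sigma_-}{\sqrt2}\,y-\tfrac12\sigma_+\sigma_-\Big)I_{\{y\ge0\}}.$$

In general $\rho\ge\mathbb EH/2=2^{-3/2}$. So no noise satisfying Hypothesis 2 makes the shift disappear.

## 4 The weak error on a finite horizon

In this section, we prove the order-one bound, find the error for every other shift, and then treat densities. Throughout,

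$$\delta_j=\delta_j(\Theta)=\rho\,\big(\sigma_{j+1}(\theta_j)-\sigma_j(\theta_j)\big),\qquad\Theta_h=\Theta+\sqrt h\,\delta.$$

### 4.1 The error for the thresholds $\Theta_h$

Our main result is the following.

**Theorem 2.** *For every admissible $(f,g)$, every $x\in\mathbb R$ and every $n$ with $nh\le T$,*

$$\big|u_h^{\Theta_h}(n,x)-u^\Theta(nh,x)\big|\le Cw(x)\,h.$$

**Proof of Theorem 2.** Take $F_j$, $\psi_j$ and $\psi_{j,\infty}$ from Theorem 1, with $\sigma_-=\sigma_j(\theta_j)$ and $\sigma_+=\sigma_{j+1}(\theta_j)$. Write $z_j=x-\theta_j$ and $y_j=z_j/\sqrt h$. Fix a smooth function $S$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Define

$$\tilde v=u+h\sum_j\Gamma_j(t)\psi_j(y_j)=\bar u+h\sum_j\Gamma_j(t)F_j(y_j),\qquad v=\tilde v-h\sum_j\Gamma_j(t)\,\psi_{j,\infty}\,S(z_j/\sqrt t).$$

Then $|v-u|\le Ch$. We claim that, for $h\le t\le T-h$,

$$\big|\mathsf Qv(t,x)+hg^{\Theta_h}(x)-v(t+h,x)\big|\le C\mathcal R(t,x),\tag{4.1}$$

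where

$$\mathcal R(t,x)=h^2w(x)\,\omega(t,x)+h^{3/2}t^{-1/2}\big\langle d(x)/\sqrt h\big\rangle^{-4}.$$

The left side of (4.1) is at most $Cw(x)$. So the claim is trivial for $\langle x\rangle>h^{-1/2}$, after increasing $p'$ by four.

Assume $\langle x\rangle\le h^{-1/2}$. Let $J$ be the regime of $x$ for the thresholds $\Theta_h$, so that $y_j\ge\delta_j$ if and only if $j<J$. The step of the chain is $\Delta=hb_J(x)+\sqrt h\,\sigma_J(x)\xi$, and $|\Delta|\le C\sqrt h\langle\xi\rangle$.

*Step 1: the regular part.* Expand $\bar u(t,x+\Delta)$ to third order. By symmetry of $\xi$, $\mathbb E\Delta^3=O(h^2w)$, so the cubic term has expectation $O(h^2wt^{-1/2})$.

On $\{|\Delta|\le d(x)/2\}$ no threshold is crossed. By Proposition 3 the remainder is then at most $C\Delta^4w(x)\omega(t,x)$.

On the complement, $\langle d(x)/\sqrt h\rangle\le C\langle\xi\rangle$. Hence $w\le C\langle\xi\rangle^{p'}$ along the step, and the bound on $u'''$ shows that the remainder is at most

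$$Ch^{3/2}t^{-1/2}\langle\xi\rangle^{p'+3}\le Ch^{3/2}t^{-1/2}\big\langle d(x)/\sqrt h\big\rangle^{-4}\langle\xi\rangle^{p'+7}.$$

Therefore

$$\mathsf Q\bar u-\bar u=\bar u'\,\mathbb E\Delta+\tfrac12\bar u''\,\mathbb E\Delta^2+O(\mathcal R).\tag{4.2}$$

*Step 2: the singular part.* Fix $j$ and write $y=y_j$. Let $\Pi$ be the polynomial $a\mapsto\frac12a^2+\psi_{j,\infty}$ if $y\ge\delta_j$, and let $\Pi=0$ otherwise. Put $\Xi=F_j-\Pi$. Theorem 1(1) says that $\mathbb E\,\Xi(y+\varsigma(y)\xi)=\Xi(y)$. Moreover,

$$|\Xi(y+a)|\le C\langle a\rangle^7\langle y\rangle^{-5},\qquad a\in\mathbb R.$$

When $y+a$ and $y-\delta_j$ have the same sign, this follows from Theorem 1(2) and Peetre's inequality. Otherwise $\langle y\rangle\le C\langle a\rangle$, and it follows from the quadratic growth of $\Xi$.

Next,

$$|\sqrt h\,b_J(x)|+|\sigma_J(x)-\varsigma(y)|\le C\sqrt h\langle y\rangle.$$

For the second term, use Lipschitz continuity if $J\in\{j,j+1\}$, and $\sqrt h|y|\ge c$ otherwise. By Hypothesis 2, the density of $a_0+a_1\xi$ is a locally Lipschitz function of $(a_0,a_1)\in\mathbb R\times(0,\infty)$ with values in $L^1(\langle a\rangle^7\mathrm da)$. Since $\sqrt h\,b_J(x)$ is bounded, we obtain

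$$\big|\mathbb E\,\Xi(y+\Delta/\sqrt h)-\Xi(y)\big|\le C\sqrt h\langle y\rangle^{-4}.$$

The polynomial part is exact:

$$h\,\mathbb E\big[\Pi(y+\Delta/\sqrt h)-\Pi(y)\big]=I_{\{j<J\}}\big(z_j\,\mathbb E\Delta+\tfrac12\mathbb E\Delta^2\big).$$

Also $|I_{\{j<J\}}z_j-q'(z_j)|\le C\sqrt h\,I_{\{|y|\le|\delta_j|\}}$. Hence

$$h\,\mathbb E\big[F_j(y_j+\Delta/\sqrt h)-F_j(y_j)\big]=q'(z_j)\,\mathbb E\Delta+\tfrac12I_{\{j<J\}}\mathbb E\Delta^2+O(\mathcal R).\tag{4.3}$$

*Step 3: the equation.* Multiply (4.3) by $\Gamma_j$, sum over $j$, and add (4.2). Since $\mathbb E\Delta=hb_J$ and $\mathbb E\Delta^2=h\sigma_J^2+h^2b_J^2$, we get

$$\mathsf Q\tilde v-\tilde v+hg_J-hU=hD_J+O(\mathcal R).$$

The defect $D_J(t,x)$ vanishes unless $x$ lies between some $\theta_j$ and $\theta_j+\sqrt h\,\delta_j$. In that case (2.4) gives $|hD_J|\le Ch^{3/2}t^{-1/2}\le C\mathcal R$. So the whole right side is $O(\mathcal R)$.

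*Step 4: the cutoff and the time increment.* The function $S_j=S(z_j/\sqrt t)$ satisfies

$$|S_j'|\le\frac C{\sqrt t},\qquad|S_j''|+|\partial_tS_j|\le\frac C{t+z_j^2},\qquad|\psi_j(y_j)-\psi_{j,\infty}S_j|\le\frac{Ct}{t+z_j^2}.$$

Since $t\ge h$, the first two bounds and Peetre's inequality give $\mathsf QS_j-S_j=O(hw\omega)$. Thus $\mathsf Qv-v=\mathsf Q\tilde v-\tilde v+O(\mathcal R)$. The last two bounds, (2.3) and $|\partial_tU|\le Cw\omega$ give

$$v(t+h,x)-v(t,x)=hU(t,x)+O(h^2w\omega).$$

Together with Step 3, this proves (4.1).

*Step 5: summation.* Let $n\ge1$. Apply (4.1) at $t=(n-1-k)h$ and $x=Y_k$, and sum over $k<n-1$:

$$\bigg|\mathbb E_x\Big[v(h,Y_{n-1})+h\sum_{k<n-1}g^{\Theta_h}(Y_k)\Big]-v(nh,x)\bigg|\le C\sum_{k<n-1}\mathbb E_x\mathcal R\big((n-1-k)h,Y_k\big).$$

Separating the cases $d(x)\le1$ and $d(x)>1$ gives

$$w\omega\le Cwt^{-1/2}+C\sum_j(t+z_j^2)^{-1}.$$

So the moment bounds and Proposition 4, with $n-1$ in place of $n$, bound the sum by $Cw(x)h$. Finally, $|v-u|\le Ch$, and each of $|u(h,\cdot)-f|$, $|\mathsf Qf-f|$ and $h|g^{\Theta_h}|$ is at most $Cwh$. This accounts for the last step of the chain and completes the proof. $\square$

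**Remark 2.** The shift depends on neither the drift, nor $(f,g)$, nor the starting point, which may be a threshold. It points into the more volatile regime. Since adjacent regimes may have equal coefficients, $g$ may also jump at further points, where the shift is zero.

### 4.2 The error for the thresholds $\Theta+\sqrt h\,\tau$

We now fix $\tau\in\mathbb R^{m-1}$. The Euler scheme is the case $\tau=0$. Let $\ell_s^z$ be the semimartingale local time of $X$ at $z$, and put

$$\Lambda_j(t,x)=\frac12\,\mathbb E_x\int_0^t\Gamma_j(t-s)\,\mathrm d\ell_s^{\theta_j}.$$

**Theorem 3.** *Let $(f,g)$ be admissible with $f\in C^3(\mathbb R)$. Fix $x$ and $t>0$, and let $h=t/n\to0$.*

1. *The chain approximates a diffusion with displaced thresholds:*
$$u_h^{\Theta+\sqrt h\tau}(n,x)=u^{\Theta+\sqrt h(\tau-\delta)}(t,x)+O(h).$$
2. *Its error for the original diffusion is*
$$u_h^{\Theta+\sqrt h\tau}(n,x)-u^\Theta(t,x)=\sqrt h\sum_j(\tau_j-\delta_j)\Lambda_j(t,x)+o(\sqrt h).$$
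3. *Suppose that $\sigma^\Theta$ jumps at $\theta_j$ and $\tau_j\ne\delta_j$. Then the sum in (2) is nonzero for $g=0$, some $f\in C_c^\infty$, $x=\theta_j$, and all small $t$.*

*In particular, the Euler scheme has weak order exactly $1/2$ whenever the volatility jumps.*

**Proof of Theorem 3.** We first differentiate $u^\Theta$ in $\Theta$. Let $|\widetilde\Theta-\Theta|=\epsilon$ be small, and mark the objects of the $\widetilde\Theta$-diffusion with a tilde. By Proposition 3, the Itô–Krylov formula applies to $u(t-s,\widetilde X_s)$ and gives

$$u^{\widetilde\Theta}(t,x)-u^\Theta(t,x)=\mathbb E_x\int_0^t\big(\widetilde Lu+g^{\widetilde\Theta}-U\big)(t-s,\widetilde X_s)\,\mathrm ds.$$

The integrand vanishes except between $\theta_j$ and $\widetilde\theta_j$. There it equals $\frac12\operatorname{sgn}(\widetilde\theta_j-\theta_j)\,\sigma_J^2\Gamma_j+D_J$, where $J$ is the $\widetilde\Theta$-regime. By (2.4) and the occupation formula, the difference equals

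$$\frac12\sum_j\int_{\theta_j}^{\widetilde\theta_j}\mathrm dz\int_0^t\Big\{\Gamma_j(t-s)+O\Big(\min\big(1,\tfrac\epsilon{\sqrt{t-s}}\big)\Big)\Big\}\,\mathrm d_s\mathbb E_x\widetilde\ell_s^{\,z}.\tag{4.4}$$

Tanaka's formula gives

$$\mathbb E_x\widetilde\ell_s^{\,z}=\mathbb E_x|\widetilde X_s-z|-|x-z|-\int_0^s\mathbb E_x\big[\operatorname{sgn}(\widetilde X_r-z)\,b^{\widetilde\Theta}(\widetilde X_r)\big]\,\mathrm dr.\tag{4.5}$$

This is bounded, so (4.4) shows that $u^\Theta(t,x)$ is locally Lipschitz in $\Theta$. In particular $\widetilde X_s\to X_s$ in law as $\epsilon\to0$, for every $s$.

Since $X$ spends no time at the thresholds, (4.5) now gives $\mathbb E_x\widetilde\ell_s^{\,z}\to\mathbb E_x\ell_s^{\theta_j}$ as $(\widetilde\Theta,z)\to(\Theta,\theta_j)$. The limit is continuous in $s$, and $\Gamma_j$ is bounded and continuous on $(0,t]$. Hence (4.4) equals $\sum_j(\widetilde\theta_j-\theta_j)\Lambda_j+o(\epsilon)$.

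For small $h$, the equation $\widetilde\Theta+\sqrt h\,\delta(\widetilde\Theta)=\Theta+\sqrt h\,\tau$ has a solution $\widetilde\Theta=\Theta+\sqrt h(\tau-\delta)+O(h)$, by contraction. Theorem 2 for $\widetilde\Theta$ and the Lipschitz property give (1). The derivative just computed gives (2).

For (3), let $f$ equal $\frac12(x-\theta_j)^2$ near $\theta_j$. Then $Lf\ge c$ near $\theta_j$, so $U(t,\theta_j)\ge c/2$ for small $t$. Also $u'(t,\theta_j)=O(\sqrt t)$. Therefore

$$\Gamma_j(t)=2U(t,\theta_j)\,\big[(\sigma^\Theta)^{-2}\big]_j+O(\sqrt t)$$

has constant sign and stays away from zero. By (4.5), $\mathbb E_{\theta_j}\ell_t^{\theta_j}\ge c\sqrt t$, while $\mathbb E_{\theta_j}\ell_t^{\theta_i}=O(t)$ for $i\ne j$. So the $j$th term dominates the sum. $\square$

### 4.3 The error for transition densities

For the threshold OU process, the test function need not be smooth away from the thresholds.

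**Theorem 4.** *Consider (1.1) and (1.2) with the thresholds (1.3). Let $t_0>0$, and let $\mathcal K$ be a compact interval containing no $\theta_j$. For $t_0\le nh\le T$, the densities of $Y_n$ and $X_{nh}$ differ by at most $Cw(x)h$ on $\mathcal K$. Here $C$ and $h_0$ may also depend on $t_0$ and $\mathcal K$.*

**Proof of Theorem 4.** It suffices to bound $\mathsf Q^nf-\mathsf P_{nh}f$ uniformly over smooth $f$ supported in $\mathcal K$ with $\|f\|_{L^1}\le1$. Let $\mathcal K$ lie in regime $j$. Choose $\chi\in C_c^\infty((\theta_{j-1},\theta_j))$ equal to one near $\mathcal K$. Choose $\epsilon>0$ so that the closed $2\epsilon$-neighbourhood $\mathcal N$ of $\operatorname{supp}\chi'$ lies in $(\theta_{j-1},\theta_j)\setminus\mathcal K$.

Let $\widehat{\mathsf P}_t$ and $\widehat{\mathsf Q}$ be the OU semigroup and the autoregressive kernel that use $(\alpha_j,\beta_j,\sigma_j)$ on the whole line. Matching the one-step mean and variance shows that $\widehat{\mathsf Q}^k$ is exactly the time-$kh$ kernel of an OU process whose parameters differ from these by $O(h)$.

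The Gaussian OU kernel is jointly smooth in all variables and parameters for $t>0$. Off the diagonal it is smooth up to $t=0$. Hence $\widehat{\mathsf P}_tf$ has bounded derivatives of all orders on $[0,T]\times\mathcal N$, and for $k\le n$,

$$\|\widehat{\mathsf Q}^kf-\widehat{\mathsf P}_{kh}f\|_{C^4(\mathcal N)}\le Ch,\qquad\|\chi(\widehat{\mathsf Q}^nf-\widehat{\mathsf P}_{nh}f)\|_\infty\le Ch,\qquad\|\widehat{\mathsf Q}^kf\|_{L^1}\le C.\tag{4.6}$$

With $\Delta$ the step of $Y$ from $x$, put

$$\phi_s=\sigma_j^2\chi'\,(\widehat{\mathsf P}_sf)'+(L\chi)\,\widehat{\mathsf P}_sf,\qquad\phi_k^h(x)=\mathbb E\big[(\chi(x+\Delta)-\chi(x))\,\widehat{\mathsf Q}^kf(x+\Delta)\big].$$

For small $h$, the kernels $\mathsf Q$ and $\widehat{\mathsf Q}$ agree at starting points in $\operatorname{supp}\chi\cup\mathcal N$. Hence $\phi_k^h=\mathsf Q(\chi\widehat{\mathsf Q}^kf)-\chi\widehat{\mathsf Q}^{k+1}f$. Duhamel's formula and its discrete version read

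$$\mathsf P_tf=\chi\widehat{\mathsf P}_tf+\int_0^t\mathsf P_{t-s}\phi_s\,\mathrm ds,\qquad\mathsf Q^nf=\chi\widehat{\mathsf Q}^nf+\sum_{k<n}\mathsf Q^{n-1-k}\phi_k^h.\tag{4.7}$$

We claim that $\phi_k^h=h\phi_{kh}+O(h^2)$ uniformly. Steps longer than $\epsilon$ that start or end in $\operatorname{supp}\chi$ have transition density $O(h^2)$. By the $L^1$ bound in (4.6), they contribute $O(h^2)$. Shorter steps contribute only when they lie in $\mathcal N$. There Taylor's formula with a fourth-order remainder and (4.6) give the claim.

The functions $\phi_s$ are bounded in $C^3$, so Theorem 2 gives

$$\mathsf Q^{n-1-k}\phi_{kh}=\mathsf P_{(n-1-k)h}\phi_{kh}+O(wh).$$

The map $(r,s)\mapsto\mathsf P_r\phi_s(x)$ is Lipschitz, because $L\phi_s$ and $\partial_s\phi_s$ are bounded. Thus, at $t=nh$, the sum and the integral in (4.7) differ by $O(wh)$. The second bound in (4.6) finishes the proof. $\square$

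**Remark 3.** Theorems 2 and 4 give order one for $f(x)=\max(x-z,0)$ and $f(x)=I_{\{x\le z\}}$ whenever $z$ is not a threshold. The thresholds must be excluded in Theorem 4, since the density of $Y_n$ is continuous while that of $X_t$ jumps with the volatility.

## 5 The weak error on a long horizon

In this section, we show that the order-one bound does not deteriorate with time. We also compute the bias of the invariant law in closed form.

**Theorem 5.** *Assume Hypothesis 3, and let $(f,g)$ be admissible.*

1. *For the chain with thresholds $\Theta_h$,*
$$\sup_{n\ge0}\big|\mathbb E_xf(Y_n)-\mathbb E_xf(X_{nh})\big|\le Cw(x)h,\qquad\big|\nu_h^{\Theta_h}(g^{\Theta_h})-\nu(g^\Theta)\big|\le Ch.$$
2. *Let $\vartheta=\Theta+\sqrt h\,\tau$ and $\bar g=g^\Theta-\nu(g^\Theta)$. Then*
$$\nu_h^\vartheta(g^\vartheta)=\nu(g^\Theta)+\sqrt h\sum_j(\delta_j-\tau_j)\Big\{[\bar g\nu]_j+[B']_j\int_{\theta_j}^\infty\bar g\nu\,\mathrm dx\Big\}+O(h).$$

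**Proof of Theorem 5.** For $t\ge1$, apply (2.2) and Proposition 2 to $v=\mathsf P_tf-\nu(f)$. They bound $v$, $v'$, $\partial_tv$ and $\partial_tv'$ by $Ce^{-ct}w$. The equation $Lv=\partial_tv$ gives the same bound for $v''$ and $v'''$ on each regime. So $(v(t,\cdot),0)$ is admissible with $N=Ce^{-ct}$ and a fixed larger $p$.

Put $n_i=\min(i\lceil1/h\rceil,n)$ and write

$$\mathsf Q^nf-\mathsf P_{nh}f=\sum_{i\ge0}\mathsf Q^{n-n_{i+1}}\big(\mathsf Q^{n_{i+1}-n_i}-\mathsf P_{(n_{i+1}-n_i)h}\big)\big(\mathsf P_{n_ih}f-\nu(f)\big).$$

By Theorem 2 with $T=2$ and Proposition 2(2), the $i$th term is at most $Ce^{-ci}w(x)h$. This proves the first bound in (1).

For the second, define $f_0$ by

$$f_0'(x)=2e^{-B(x)}\int_x^\infty\bar g\,\mathfrak m=-2e^{-B(x)}\int_{-\infty}^x\bar g\,\mathfrak m.$$

Then $Lf_0=-\bar g$, and Hypothesis 3 shows that $(f_0,g)$ is admissible for some $N$ and $p$. For this pair, $u(t,x)=f_0(x)+t\,\nu(g^\Theta)$. Take $n=\lceil1/h\rceil$ in Theorem 2 and integrate against $\nu_h^{\Theta_h}$. The terms containing $f_0$ cancel, leaving

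$$nh\,\big|\nu_h^{\Theta_h}(g^{\Theta_h})-\nu(g^\Theta)\big|\le Ch.$$

For (2), take $\widetilde\Theta=\Theta+\sqrt h(\tau-\delta)+O(h)$ as in the proof of Theorem 3. By (1), $\nu_h^\vartheta(g^\vartheta)=\nu^{\widetilde\Theta}(g^{\widetilde\Theta})+O(h)$. The explicit formula for $\nu^\Theta$ shows that $\nu^\Theta(g^\Theta)$ is $C^2$ in $\Theta$.

Normalize $B$ at a point below all thresholds. Increasing $\theta_j$ moves the boundary between two integrals, and changes $B$ above $\theta_j$ at the rate $-[B']_j$. Therefore

$$\frac{\partial}{\partial\theta_j}\nu^\Theta(g^\Theta)=-[\bar g\nu]_j-[B']_j\int_{\theta_j}^\infty\bar g\nu\,\mathrm dx.$$

Taylor's formula gives (2). $\square$

## 6 Examples and Applications

In this section the noise is Gaussian. The numbers below are evaluations of the leading terms in our theorems, not simulation results.

### 6.1 A two-regime example

Let $m=2$, $\theta_1=0$, $\beta_1=\beta_2=0$ and $\alpha_1=\alpha_2=\alpha>0$. Then $[B']_1=0$, and on regime $j$,

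$$\nu(x)=2\sqrt{\frac\alpha\pi}\,\frac{\sigma_1\sigma_2}{\sigma_1+\sigma_2}\,\sigma_j^{-2}e^{-\alpha x^2/\sigma_j^2}.$$

Theorem 5(2) with $\tau=0$ gives, for the Euler scheme,

$$\nu_h([0,\infty))=\frac{\sigma_1}{\sigma_1+\sigma_2}+2\rho\,\frac{\sigma_2-\sigma_1}{\sigma_1+\sigma_2}\sqrt{\frac{\alpha h}\pi}+O(h),$$

$$\nu_h(x^2)=\frac{\sigma_1\sigma_2}{2\alpha}\bigg\{1+2\rho\,\frac{(\sigma_2-\sigma_1)^2}{\sigma_1\sigma_2}\sqrt{\frac{\alpha h}\pi}\bigg\}+O(h).$$

So the scheme spends too much time in the more volatile regime. Take $(\sigma_1,\sigma_2)=(1,3)$ and $\alpha h=0.01$. The $\sqrt h$ terms raise the weight of the upper regime from $0.250$ to $0.283$, and raise the variance by $8.8\%$. With equal volatilities, the Euler scheme raises the variance by only $0.5\%$. Switching regimes at $1.165\sqrt h$ instead of $0$ removes the $\sqrt h$ term from both the regime weight and the variance.

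### 6.2 An application to the LSEs and MQVEs

Han and Zhang (2024) express the asymptotic covariance of the LSEs of $(\alpha_i,\beta_i)$ as

$$\frac{\sigma_i^2}{P_iR_i-K_i^2}\begin{pmatrix}P_i&K_i\\K_i&R_i\end{pmatrix},\qquad(P_i,K_i,R_i)=\int_{\theta_{i-1}}^{\theta_i}(1,x,x^2)\,\nu(x)\,\mathrm dx,\tag{6.1}$$

where we have allowed the volatility to depend on the regime.

Suppose that the data come from the Euler scheme with a fixed small $h$. The regression defining the LSEs is then exactly specified. By the martingale central limit theorem, their errors multiplied by $\sqrt{nh}$ have limiting covariance (6.1), with $\nu_h^\Theta$ in place of $\nu$. Likewise, the error of the MQVE multiplied by $\sqrt n$ has limiting variance $\sigma_i^2/(2P_i)$, again computed under $\nu_h^\Theta$.

Apply Theorem 5 with $g_i=1,x,x^2$ and $g_j=0$ for $j\ne i$. Up to $O(h)$, these variances are those of the process (1.1) with thresholds $\theta_j-\rho(\sigma_{j+1}-\sigma_j)\sqrt h$.

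In the three-regime simulation of Han and Zhang, $\sigma=(1,2,3)$, $\Theta=(-0.5,0.5)$ and $h=0.1$. The effective thresholds are $(-0.684,0.316)$, and the corrected scheme would switch at $(-0.316,0.684)$. The displacement is $18\%$ of the width of the middle regime, although at this mesh the $O(h)$ terms may also matter. For their fitted treasury models the volatility jumps are small, and the displacement is at most about half a basis point.

## 7 Discussion

We have shown that a threshold diffusion and a threshold autoregression agree to order $h$ when their thresholds differ by $\rho\sqrt h$ times the volatility jump. At such a jump, any other multiple of $\sqrt h$ leaves an error of order $\sqrt h$.

Two questions remain. First, our results compare laws over many steps. Within distance $O(\sqrt h)$ of a threshold, the one-step transition laws of the two models still differ. So (1.3) does not by itself give the bias of a threshold estimator applied to diffusion data.

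Second, suppose that a diffusion matrix in $\mathbb R^d$ jumps from $a_-$ to $a_+$ across a smooth surface with unit normal $\mathbf n$. Theorem 1 suggests moving the surface along $\mathbf n$ by

$$\rho\,\Big(\sqrt{\mathbf n^\top a_+\mathbf n}-\sqrt{\mathbf n^\top a_-\mathbf n}\Big)\sqrt h.$$

We have not proved that this gives order one.

## References

- Armstrong, S. N., Zeitouni, O. (2016). Local asymptotics for controlled martingales. *Ann. Appl. Probab.* 26, 1467–1494.
- Asmussen, S. (2003). *Applied Probability and Queues*, 2nd ed. Springer.
- Bokil, V. A., Gibson, N. L., Nguyen, S. L., Thomann, E. A., Waymire, E. C. (2020). An Euler–Maruyama method for diffusion equations with discontinuous coefficients and a family of interface conditions. *J. Comput. Appl. Math.* 368.
- Broadie, M., Glasserman, P., Kou, S. (1997). A continuity correction for discrete barrier options. *Math. Finance* 7, 325–349.
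- Chan, K. S. (1993). Consistency and limiting distribution of the least squares estimator of a threshold autoregressive model. *Ann. Statist.* 21, 520–533.
- Chan, K. S., Stramer, O. (1998). Weak consistency of the Euler method for numerically solving stochastic differential equations with discontinuous coefficients. *Stochastic Process. Appl.* 76, 33–44.
- Chernoff, H. (1965). Sequential tests for the mean of a normal distribution IV (discrete case). *Ann. Math. Statist.* 36, 55–68.
- Étoré, P., Martinez, M. (2018). A transformed stochastic Euler scheme for multidimensional transmission PDE. arXiv:1805.11363.
- Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.
- Frikha, N. (2018). On the weak approximation of a skew diffusion by an Euler-type scheme. *Bernoulli* 24. arXiv:1609.09335.
- Gobet, E., Menozzi, S. (2010). Stopped diffusion processes: boundary corrections and overshoot. *Stochastic Process. Appl.* 120, 130–162.
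- Han, Y., Zhang, D. (2024). Statistical inference for multi-regime threshold Ornstein–Uhlenbeck processes. arXiv:2403.18255.
- Howison, S., Steinberg, M. (2007). A matched asymptotic expansions approach to continuity corrections for discretely sampled options. Part 1: barrier options. *Appl. Math. Finance* 14, 63–89.
- Itô, K., McKean, H. P. (1965). *Diffusion Processes and Their Sample Paths*. Springer.
- Kemperman, J. H. B. (1974). The oscillating random walk. *Stochastic Process. Appl.* 2, 1–29.
- Konakov, V., Menozzi, S. (2017). Weak error for the Euler scheme approximation of diffusions with non-smooth coefficients. *Electron. J. Probab.* 22. arXiv:1604.00771.
- Le Gall, J.-F. (1984). One-dimensional stochastic differential equations involving the local times of the unknown process. *Lecture Notes in Math.* 1095, 51–82.
- Lejay, A., Martinez, M. (2006). A scheme for simulating one-dimensional diffusion processes with discontinuous coefficients. *Ann. Appl. Probab.* 16, 107–139.
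- Martinez, M., Talay, D. (2012). One-dimensional parabolic diffraction equations: pointwise estimates and discretization of related stochastic differential equations with weighted local times. *Electron. J. Probab.* 17, no. 27.
- Mazzonetto, S., Pigato, P. (2020). Drift estimation of the threshold Ornstein–Uhlenbeck process from continuous and discrete observations. arXiv:2008.12653.
- Meyn, S. P., Tweedie, R. L. (1993a). *Markov Chains and Stochastic Stability*. Springer.
- Meyn, S. P., Tweedie, R. L. (1993b). Stability of Markovian processes III: Foster–Lyapunov criteria for continuous-time processes. *Adv. Appl. Probab.* 25, 518–548.
- Siegmund, D. (1979). Corrected diffusion approximations in certain random walk problems. *Adv. Appl. Probab.* 11, 701–719.
- Talay, D., Tubaro, L. (1990). Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Anal. Appl.* 8, 483–509.
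- Vysotsky, V. (2024). Stationary switching random walks. arXiv:2403.04620.
- Yan, L. (2002). The Euler scheme with irregular coefficients. *Ann. Probab.* 30, 1172–1194.
- *The logarithmic strong convergence rate of the Euler–Maruyama scheme for SDEs with discontinuous diffusion is sharp* (2026). arXiv:2612.20184.
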